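\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\N}{\mathcal{N}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\icl}{\mathtt{icl}}
\newcommand{\ncl}{\mathtt{ncl}}
\newcommand{\iss}{\mathtt{iss}}
\newcommand{\isn}{\mathtt{isn}}
\newcommand{\opt}{\mathtt{opt}}
\newcommand{\SW}{\mathrm{SW}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\cint}{c_{\mathtt{int}}}
\newcommand{\Morder}{\mathcal{M}_{\mathrm{order}}}
\newcommand{\Mprice}{\mathcal{M}_{\mathrm{price}}}
\newcommand{\Mrole}{\mathcal{M}_{\mathrm{role}}}
\newcommand{\dia}{\hfill$\diamond$}

\title{The Price of Incentive Compatibility in International Kidney Exchange Programmes with Country-Specific Parameters}
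\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A country in an international kidney exchange programme may gain transplants by understating the limits on the exchanges that it can carry out. Colley, Manlove, Paulusma and Zhang gave a randomised mechanism that is individually rational (IR) and incentive compatible (IC) against understated segment limits. Its approximation ratio depends on how many cycles overlap, and is unbounded even for two countries and cycles of length three. We study the best ratio $\alpha(n,k)$ of such mechanisms for $n\geq 2$ countries and international cycles of length at most $k\geq 2$, with no restriction on running time or on the national cycle limits. We determine $\log\alpha(n,k)$ up to a constant factor for all $n$ and $k$. If $k=O(n)$, then $\alpha(n,k)=2^{\Theta(k)}$. If $k/n\to\infty$, then $\log\alpha(n,k)\sim\max\{\log k,\,n\log\log(k/n)\}$. If $n=2$, or if $k$ exceeds a threshold of order $n^{(1+o(1))n}$, then $\alpha(n,k)$ is exactly $k$, the ratio forced by IR alone. These results remain true if countries can also understate their national cycle limits. This answers two questions of Colley et al.
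\end{abstract}

\section{Introduction}\label{s-intro}

A patient with kidney failure often has a relative or friend who is willing to donate but is medically incompatible. A \emph{Kidney Exchange Programme} (KEP) collects such recipient-donor pairs and arranges them in cycles, where each donor gives a kidney to the next recipient. An \emph{international} KEP (IKEP) merges the pools of several countries, so that more cycles become available.

The members of an IKEP differ in what they can organise. In the model of Mincu et al.~\cite{MBGPV}, as formulated by Colley et al.~\cite{CMPZ}, they agree on a common limit $\icl$ on the length of international cycles, and each country declares three parameters of its own. Its \emph{national cycle limit} bounds the length of a cycle inside its pool. Its \emph{segment size} bounds the number of its pairs that may appear consecutively on an international cycle. Its \emph{segment number} bounds how often such a cycle may enter the country.

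By declaring values that are too low, a country can rule out cycles that serve its own recipients poorly. A mechanism is \emph{incentive compatible} (IC) if understating the two segment parameters never pays in expectation. We call it \emph{fully IC} if this holds for all three parameters. It is \emph{individually rational} (IR) if every country expects at least as many transplants as it could arrange alone. Its \emph{approximation ratio} is the worst-case ratio of the maximum number of transplants to the expected number that it selects.

\subsection{Existing Results}\label{s-related}

Colley et al.~\cite{CMPZ} classified the complexity of maximising the number of transplants, and designed an IR and IC mechanism $\Morder$. Their Theorem~5 bounds its ratio by $\max\{\cint,d^*\}$. Here $\cint$ is the length of a longest feasible international cycle, and $d^*$ is the largest number of international cycles that meet a single one (see Remark~\ref{r-order} for two qualifications of this bound). They showed that IR alone forces a ratio of $\cint$, and they built instances with long cycles on which IC forces a ratio close to $d^*$. The degree $d^*$ grows with the pool, and $\Morder$ is not fully IC. They asked whether a similar lower bound holds for fixed small $\icl$, and they asked for a mechanism that is IC in all three parameters. We know of no later improvement in this model.

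Most other work on incentives in KEPs concerns hospitals that hide pairs. Ashlagi and Roth~\cite{AR} studied the cost of IR in that setting. Ashlagi et al.~\cite{AFKP} gave a strategyproof $2$-approximation for pairwise exchanges, and Blum and G\"olz~\cite{BG} treated long chains in a semi-random model. Emek and Shpiro~\cite{ES} considered bounded cycles where each agent is a single vertex. Recently, Cembrano et al.~\cite{CKKM} turned approximately strategyproof packing mechanisms into strategyproof ones by discarding some of each agent's items at random. Their reduction needs every item to have one owner. A cycle in an IKEP benefits several countries, and it cannot be discarded for just one of them.

\subsection{Our Focus}\label{s-focus}

The number of countries and the limit $\icl$ are fixed when an IKEP is set up, whereas the pool changes in every round. We therefore look for guarantees in terms of the first two quantities only, and ask:
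\begin{itemize}
\item[--] \emph{What is the best ratio $\alpha(n,k)$ of an IR and IC mechanism for $n$ countries and $\icl=k$?}
\item[--] \emph{When does IC cost more than IR alone?}
\item[--] \emph{Do the answers change if we require full IC?}
\end{itemize}
As in~\cite{CMPZ}, the pool is public, parameters can only be understated, and a country's utility counts only the transplants selected by the mechanism. We place no restriction on running time or on the national cycle limits.

\subsection{Our New Results}\label{s-new}

In Section~\ref{s-lower} we prove that IC forces a ratio exponential in $\min\{n,k\}$, and a still larger ratio when $n$ and $k/n$ are both large. The lower bounds in~\cite{CMPZ} are at most linear in $k$.

In Section~\ref{s-mech} we give IR and fully IC mechanisms whose ratios do not involve $d^*$. Our main mechanism, $\Mprice$, has ratio at most
\[
\max\bigl\{\cint,\ (144\log(2+\cint/n))^{n+2}\bigr\},
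\]
even if $\icl=\infty$. All logarithms are to base~$2$. A second mechanism, $\Mrole$, has ratio at most $1+\cint\,\varphi^{2\cint}$ for any number of countries, where $\varphi=(1+\sqrt5)/2$. A third has ratio at most $\cint$ for two countries.

In Section~\ref{s-main} we combine these bounds into our main result, Theorem~\ref{t-main}. For $n,k\geq2$, and for both IC and full IC, it states that
\[
\begin{array}{ll}
\alpha(n,k)=2^{\Theta(k)} & \text{if } k=O(n),\\[3pt]
\log\alpha(n,k)=(1+o(1))\max\{\log k,\ n\log\log(k/n)\} & \text{if } k/n\to\infty,\\[3pt]
\alpha(n,k)=k & \text{if } n=2 \text{ or } k\geq(144\log(2+k/n))^{n+2}.
\end{array}
\]
Hence no lower bound that grows without limit in $d^*$ holds for fixed $\icl$, and full IC is attainable at the same asymptotic cost as IC. This answers both questions from~\cite{CMPZ}. Section~\ref{s-conc} lists what remains open.

\section{Preliminaries}\label{s-prelim}

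We use the model of~\cite{CMPZ}. The \emph{compatibility graph} $G=(V,A)$ is a finite directed graph without loops or parallel arcs. The set of countries is $\N=\{1,\dots,n\}$, and $\V=(V_1,\dots,V_n)$ partitions $V$ into their pools. For $S\subseteq\N$ we write $V_S=\bigcup_{i\in S}V_i$. A directed cycle is \emph{national} if it lies in one pool, and \emph{international} otherwise. A \emph{$V_i$-segment} of an international cycle is a maximal subpath inside $V_i$, and its \emph{size} is its number of vertices.

Let $\Gamma=(n,\icl,\ncl,\iss,\isn)$, where the last three entries are vectors indexed by $\N$, and any limit may be $\infty$. A national cycle in $V_i$ is a \emph{$\Gamma$-cycle} if its length is at most $\ncl_i$. An international cycle is a \emph{$\Gamma$-cycle} if its length is at most $\icl$ and, for each $i$, it has at most $\isn_i$ $V_i$-segments, all of size at most $\iss_i$. A \emph{$\Gamma$-cycle packing} $P$ is a set of vertex-disjoint $\Gamma$-cycles. The \emph{utility} $u_i(P)$ is the number of vertices of $V_i$ that $P$ covers, and the \emph{size} of $P$ is $\|P\|=\sum_i u_i(P)$.

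For an \emph{instance} $I=\langle G,\V,\Gamma\rangle$, let $\opt$ be the maximum size of a $\Gamma$-cycle packing. Let $\cint$ be the length of a longest international $\Gamma$-cycle, with $\cint=1$ if there is none. In proofs we write $c$ for $\cint$. We fix a maximum $\Gamma$-cycle packing $Q_i$ of $G[V_i]$ that depends only on $G[V_i]$ and $\ncl_i$, and we put
\[
N_i=\|Q_i\|,\qquad N(S)=\sum_{i\in S}N_i,\qquad N=N(\N),\qquad Q=\bigcup_{i\in\N}Q_i.
\]

A \emph{mechanism} maps each instance $I$ to a random $\Gamma$-cycle packing. Let $U_i(I)$ be the expected utility of country $i$, and let $\SW=\sum_iU_i(I)$. The mechanism has \emph{ratio} at most $\alpha$ if $\opt\leq\alpha\cdot\SW$ on every instance under consideration. We write $\Gamma'\leq_i\Gamma$ if $\Gamma'$ arises from $\Gamma$ by lowering any of $\ncl_i$, $\iss_i$ and $\isn_i$. We then put $I'=\langle G,\V,\Gamma'\rangle$ and use primes for quantities of $I'$. The following properties are required to hold for all $I$ and $i$:
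\begin{itemize}
\item \textbf{IR:} $U_i(I)\geq N_i$.
\item \textbf{IC:} $U_i(I)\geq U_i(I')$ whenever $\Gamma'\leq_i\Gamma$ and $\ncl'_i=\ncl_i$.
\item \textbf{full IC:} $U_i(I)\geq U_i(I')$ whenever $\Gamma'\leq_i\Gamma$.
\end{itemize}
For integers $n,k\geq2$, let $\alpha(n,k)$ be the infimum of the ratios of IR and IC mechanisms on the instances with $n$ countries and $\icl=k$. Define $\alpha^+(n,k)$ in the same way with full IC. Clearly $\alpha(n,k)\leq\alpha^+(n,k)$.

\begin{remark}\label{r-order}
The mechanism $\Morder$ first selects $Q$. It then greedily packs the remaining international cycles of length at most $\icl$ in a random order, and finally discards or shortens those that are not $\Gamma$-cycles. The bound $\max\{\cint,d^*\}$ needs two qualifications.

First, $d^*$ must count all international cycles of length at most $\icl$, although its definition in~\cite{CMPZ} counts only $\Gamma$-cycles. Let $n=2$, $\icl=3$ and $\iss_1=1$. Take one $2$-cycle and $d$ cycles of length $3$ that share only a vertex of $V_2$ and otherwise lie in $V_1$. There is just one $\Gamma$-cycle, and $\Morder$ selects it with probability $1/(d+1)$. In particular, its ratio is unbounded for $n=2$ and $\icl=3$.

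Second, selecting $Q$ first can cost more than a factor $\cint$. Let country $1$ have national $\Gamma$-cycles of lengths $r$ and $r-1$ that share one vertex. Attach a separate international $\Gamma$-cycle of length $c$, with its other vertices in $V_2$, to each remaining vertex of the longer one. Selecting $Q$ gives $r$ transplants, while $\opt=(c+1)(r-1)$. \dia
\end{remark}

\section{Lower Bounds}\label{s-lower}

We begin with the known cost of IR.

\begin{proposition}[{Colley et al.~\cite[Proposition~3]{CMPZ}}]\label{p-ir}
For all $n,k\geq2$, every IR mechanism for $n$ countries and $\icl=k$ has ratio at least $k$.
\end{proposition}

Their instance has a national $\Gamma$-cycle of length $r$ in $V_1$. Each of $r-1$ of its vertices lies on a separate international $\Gamma$-cycle of length $k$, whose other vertices we may place in $V_2$. IR forces the national cycle, so the ratio is at least $k(r-1)/r$ for every $r$. Here and below, any unused country is given one isolated vertex.

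For IC we use cycles through a common vertex, as in \cite[Theorem~3]{CMPZ}. That proof considers one misreport. We consider a long sequence of reports, along which the probability of selecting a cycle has to be multiplied at every step.

\begin{lemma}\label{l-lower}
Let $q\geq2$, and let $r_t\geq2$ and $w_t\geq t$ be integers for $t=1,\dots,q$. Put
\[
m=\sum_{t=1}^q r_t,\qquad h_t=\sum_{s>t}r_s,\qquad W_t=\sum_{s>t}r_sw_s.
\]
If $n\geq m+1$ and $k\geq1+\sum_t r_tw_t$, then every IC mechanism for $n$ countries and $\icl=k$ has ratio at least
\[
\prod_{t=1}^{q-1}\ \prod_{j=1}^{r_t}\frac{h_t+j}{j+W_t/w_t}.
\]
\end{lemma}

\begin{proof}
Call $a\in\{1,\dots,q\}^m$ an \emph{assignment} if, for each $t$, exactly $r_t$ of its entries equal $t$. Let $v$ be the only vertex of country $m+1$. For each assignment $a$ we create a cycle $C_a$ through $v$, all of whose other vertices are new. After leaving $v$, the cycle makes $q$ rounds and then returns to $v$. In round $\rho$ it visits the countries $i$ with $a_i\geq\rho$ in increasing order. It uses $w_{a_i}-a_i+1$ consecutive vertices of country $i$ in round $1$, and one vertex on each later visit.

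Every round visits at least $r_q\geq2$ countries, all of which were visited in the previous round, if there is one. So the last country of a round differs from the first country of the next. Hence $C_a$ has exactly $a_i$ $V_i$-segments and $w_{a_i}$ vertices of $V_i$. Its length is $1+\sum_tr_tw_t\leq k$. The graph has no other cycles, and a packing contains at most one cycle.

For $\theta\in\{1,\dots,q\}^m$, let $I_\theta$ be the instance with $\icl=k$, with $\isn_i=\theta_i$ for $i\leq m$, and with all other limits infinite. Its $\Gamma$-cycles are the $C_a$ with $a\leq\theta$ coordinatewise. Fix an IC mechanism with ratio at most $\alpha$, and let $\pi(\theta)$ be the probability that it selects a cycle on $I_\theta$.

For $1\leq t<q$ and $0\leq j\leq r_t$, let $\Theta(t,j)$ consist of the vectors with $r_s$ entries equal to $s$ for each $s<t$, with $r_t-j$ entries equal to $t$, and with $h_t+j$ entries equal to $q$. Let $p(t,j)$ be the average of $\pi$ over $\Theta(t,j)$.

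Suppose that $\theta\in\Theta(t,j)$ and that $a\leq\theta$ is an assignment. The countries with $\theta_i=1$ have $a_i=1$, and if $t>1$ they use up all entries $1$ of $a$. Continuing by induction, $a_i=\theta_i$ whenever $\theta_i\leq t$. The countries with $\theta_i=q$ receive the remaining entries of $a$, namely $j$ entries $t$ and all entries above $t$. Therefore
\begin{equation}\label{e-util}
U_i(I_\theta)=w_t\,\pi(\theta)\quad\text{if }\theta_i=t,
\qquad\text{and}\qquad
\sum_{i:\,\theta_i=q}U_i(I_\theta)=(jw_t+W_t)\,\pi(\theta).
\end{equation}

Now let $j\geq1$. If $\theta_i=q$, then country $i$ can report $t$ instead, which gives a vector $\theta^i\in\Theta(t,j-1)$. Adding the IC constraints of these countries and using~\eqref{e-util}, we get
\[
(jw_t+W_t)\,\pi(\theta)\ \geq\ w_t\sum_{i:\,\theta_i=q}\pi(\theta^i).
\]
Choose $\theta\in\Theta(t,j)$ uniformly, and then choose $i$ uniformly among the $h_t+j$ countries with $\theta_i=q$. By symmetry, $\theta^i$ is uniform on $\Theta(t,j-1)$. Averaging the last inequality thus gives
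\begin{equation}\label{e-step}
p(t,j)\ \geq\ \frac{h_t+j}{j+W_t/w_t}\;p(t,j-1).
\end{equation}

Each $\theta\in\Theta(q-1,0)$ is an assignment, and $C_\theta$ is the only $\Gamma$-cycle of $I_\theta$. So $p(q-1,0)\geq1/\alpha$. Moreover, $\Theta(t,r_t)=\Theta(t-1,0)$ for $t\geq2$, and $p(1,r_1)\leq1$. Applying~\eqref{e-step} for $t=q-1,\dots,1$ and $j=1,\dots,r_t$ proves the lemma.
\end{proof}

\begin{theorem}\label{t-lower}
Every IC mechanism for $n$ countries and $\icl=k$ has ratio at least
\begin{enumerate}
\item[(i)] $(4/3)^r$, for every integer $r\geq2$ with $n\geq2r+1$ and $k\geq6r+1$;
\item[(ii)] $(q/11)^{n-1}$, for every integer $q\geq2$ with $n\geq2q+1$ and $k\geq2^{q+1}n$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), apply Lemma~\ref{l-lower} with $q=2$, $r_1=r_2=r$, $w_1=4$ and $w_2=2$. Each of the $r$ factors is $(r+j)/(j+r/2)\geq4/3$.

For (ii), let $m=n-1$ and $r=\lceil m/q\rceil\leq2m/q$. Choose $r_t\in\{\lfloor m/q\rfloor,\lceil m/q\rceil\}$ with sum $m$, and let $w_t=q2^{q-t}$. Then $r_t\geq2$, $w_t\geq t$ and
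\[
1+\sum_tr_tw_t\ \leq\ 1+2m(2^q-1)\ \leq\ k.
\]
The numerators $h_t+j$ in Lemma~\ref{l-lower} run through $r_q+1,\dots,m$. As $W_t/w_t=\sum_{s>t}r_s2^{t-s}\leq r$, every denominator is at most $2r$. Using $r_q!\leq(2r)^{r_q}$ and $m!\geq(m/e)^m$, the product is at least
\[
\frac{m!}{r_q!\,(2r)^{m-r_q}}\ \geq\ \Bigl(\frac{m}{2er}\Bigr)^m\ \geq\ \Bigl(\frac{q}{4e}\Bigr)^m\ \geq\ \Bigl(\frac q{11}\Bigr)^{m}.\qedhere
\]
\end{proof}

\section{Our IR and IC Mechanisms}\label{s-mech}

For a $\Gamma$-cycle packing $P$ and $S\subseteq\N$, let $P_S$ consist of the cycles of $P$ that lie inside $V_S$. A $\Gamma$-cycle with $u\geq1$ vertices in $V_i$ has length at most $\cint u$, whether it is national or international. Hence, for $i\in S$,
\begin{equation}\label{e-remove}
\|P_{S\setminus\{i\}}\|\ \geq\ \|P_S\|-\cint\,u_i(P_S).
\end{equation}

\subsection{A Mechanism for Few Countries}\label{s-price}

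A misreport removes feasible packings. So we look for a lottery under which no country gains when packings are removed. Kalai's proportional bargaining solutions~\cite{Kalai}, which maximise the smallest scaled gain, have this monotonicity if each agent's surplus utility can be thrown away separately. That is not possible here. We recover monotonicity by subtracting random prices from the objective. The prices only guide the selection, and nobody pays them.

Let $S$ be a nonempty finite set, and let $\Delta_S=\{\lambda\in\R^S_{\geq0}:\sum_j\lambda_j\leq2\}$. Call $y\in\R^S$ \emph{positive} if all its coordinates are positive, and define its \emph{score} at $\lambda$ as
\[
s(y,\lambda)=\min_{j\in S}y_j-\sum_{j\in S}\lambda_jy_j.
\]
Given a finite set $K\subset\R^S$, draw $\lambda$ uniformly from $\Delta_S$. If some positive vector in $K$ has a positive score, select a positive vector in $K$ of maximum score. Otherwise select $0$. Let $f(K)$ be the expectation of the selected vector, and let $\mathbf 1_i$ denote the $i$th unit vector.

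\begin{lemma}\label{l-select}
For all finite $K\subset\R^S$ and $i\in S$, the following hold.
\begin{enumerate}
\item[(i)] If $K'\subseteq K$, then $f_i(K')\leq f_i(K)$.
\item[(ii)] If $\delta\geq0$, then $f_i(K+\delta\mathbf 1_i)\leq f_i(K)+\delta$.
\item[(iii)] If $y\in K$ is positive and $\max_jy_j\leq2\min_jy_j$, then $f_i(K)\geq4^{-|S|}y_i$.
\end{enumerate}
\end{lemma}

The proof writes the selected vector as a gradient and integrates. This is the envelope argument familiar from auction theory~\cite{Myerson}. It also underlies the use of Steiner points in convex body chasing~\cite{BKLLS,Sellke}, which suggested our rule.

\begin{proof}
For $\lambda\in\R^S_{\geq0}$, let $H_K(\lambda)$ be the maximum of $0$ and the scores of the positive vectors in $K$. This is a maximum of finitely many affine functions with distinct gradients. Outside finitely many hyperplanes, the selected vector is therefore $-\nabla H_K(\lambda)$.

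If $\sum_j\lambda_j\geq1$, then no positive vector has a positive score, so $H_K(\lambda)=0$. We may thus integrate $-\partial H_K/\partial\lambda_i$ over the whole orthant instead of $\Delta_S$. Integrating first over $\lambda_i\in[0,\infty)$ gives
\begin{equation}\label{e-envelope}
f_i(K)=\frac1{\vol\Delta_S}\int_BH_K(0,\lambda_{-i})\,d\lambda_{-i},
\qquad
B=\Bigl\{\lambda_{-i}\in\R_{\geq0}^{S\setminus\{i\}}:\sum_{j\neq i}\lambda_j<1\Bigr\}.
\end{equation}
Here $(0,\lambda_{-i})$ has $i$th coordinate $0$. If $|S|=1$, then $B$ is a point of measure $1$. As $H_{K'}\leq H_K$ for $K'\subseteq K$, we obtain~(i).

For (ii), let $\lambda_i=0$, and let $y\in K$ be such that $y'=y+\delta\mathbf 1_i$ is positive. If $y$ is positive, then $s(y',\lambda)\leq s(y,\lambda)+\delta$. Otherwise $y_i\leq0$, and $s(y',\lambda)\leq y'_i\leq\delta$. So the shift raises the integrand in~\eqref{e-envelope} by at most $\delta$. Since $[0,1]\times B\subseteq\Delta_S$, we have $\vol B\leq\vol\Delta_S$, and (ii) follows.

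For (iii), the score of $y$ is positive whenever $\sum_j\lambda_j<1/2$. This event has probability $4^{-|S|}$. Hence $f_i(K)\geq f_i(\{y\})\geq4^{-|S|}y_i$ by~(i).
\end{proof}

Our mechanism applies this rule to the countries' gains over their national optima. It scales the gains by random powers of two, so that part~(iii) can be used. Choosing a power-of-two scale at random is a standard device; see, for example,~\cite{CGL}.

\medskip
\noindent\textbf{The mechanism $\Mprice$.}
\begin{description}
\item[Step 1.] Draw an integer $L\geq1$ with probability $1/(L(L+1))$. Draw $b$ uniformly from $\{b\in\mathbb Z_{\geq0}^n:\sum_ib_i\leq nL\}$. Let $S=\{i:b_i\geq1\}$. If $S=\emptyset$, return $Q$.
\item[Step 2.] For each $\Gamma$-cycle packing $P$ of $G[V_S]$, define $y(P)\in\R^S$ by $y_i(P)=2^{-b_i}(u_i(P)-N_i)$. Let $K$ be the set of these vectors.
\item[Step 3.] Draw $\lambda$ uniformly from $\Delta_S$, and apply the selection rule to $K$.
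\item[Step 4.] If a positive vector $y(P)$ is selected, return $P\cup\bigcup_{i\notin S}Q_i$ for one such $P$. Otherwise return $Q$.
\end{description}

\begin{theorem}\label{t-priceic}
$\Mprice$ is IR and fully IC.
\end{theorem}

\begin{proof}
Every possible output gives each country $i$ at least $N_i$ transplants, so $\Mprice$ is IR.

Let $\Gamma'\leq_i\Gamma$. Then $N'_i=N_i-\delta$ for some $\delta\geq0$, and $N'_j=N_j$ for $j\neq i$. The distribution of $b$ does not depend on the reports, so we condition on $b$. If $i\notin S$, then country $i$ receives $N'_i$ instead of $N_i$. Suppose that $i\in S$. Every $\Gamma'$-cycle packing is a $\Gamma$-cycle packing, so $K'\subseteq K+2^{-b_i}\delta\mathbf 1_i$. By Lemma~\ref{l-select}(i) and~(ii), the expected utility of country $i$ after the misreport is
\[
N'_i+2^{b_i}f_i(K')\ \leq\ N_i-\delta+2^{b_i}\bigl(f_i(K)+2^{-b_i}\delta\bigr)\ =\ N_i+2^{b_i}f_i(K).
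\]
The right-hand side is its expected utility when it reports truthfully.
\end{proof}

To bound the ratio, we find a part of an optimal packing in which every participating country gains a substantial amount. The scales of such gains are likely enough to be drawn in Step~1.

\begin{theorem}\label{t-price}
On every instance, $\Mprice$ satisfies
\[
\opt\ \leq\ \max\bigl\{\cint,\ (144\log(2+\cint/n))^{n+2}\bigr\}\cdot\SW.
\]
\end{theorem}

\begin{proof}
Put $\Lambda=\log(2+c/n)\geq1$ and $\beta=24^n(6\Lambda)^{n+2}\leq(144\Lambda)^{n+2}$. We show that $\opt\leq\max\{c,\beta\}\SW$. Let $D=\opt-cN$. If $D\leq0$, this follows from $\SW\geq N$. So assume $D>0$.

Let $O$ be a maximum $\Gamma$-cycle packing, and define $\sigma(T)=\|O_T\|-cN(T)$ for $T\subseteq\N$. Let $S$ be a smallest set that maximises $2^{-|S|}\sigma(S)$, and write $\sigma=\sigma(S)$. As $\sigma(\N)=D$ and $\sigma(\emptyset)=0$, we have $\sigma\geq2^{-n}D$ and $S\neq\emptyset$.

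For $i\in S$, put $g_i=u_i(O_S)-N_i$. By~\eqref{e-remove} and the choice of $S$,
\[
\sigma-cg_i\ \leq\ \sigma(S\setminus\{i\})\ <\ \sigma/2.
\]
Hence $g_i>\tau$, where $\tau=\sigma/(2c)$. Put $g_i=0$ for $i\notin S$, and define $x\geq1$ by
\begin{equation}\label{e-x}
x\sigma=\sum_ig_i=\sigma+(c-1)N(S).
\end{equation}

Let $b_i=\lceil\log(g_i/\tau)\rceil\geq1$ for $i\in S$, and let $b_i=0$ otherwise. By concavity of the logarithm,
\[
\sum_ib_i\ \leq\ \sum_{i\in\N}\Bigl(1+\log\Bigl(1+\frac{g_i}{\tau}\Bigr)\Bigr)
\ \leq\ n\Bigl(1+\log\Bigl(1+\frac{2cx}{n}\Bigr)\Bigr)\ \leq\ n(2+\Lambda+\log x).
\]
Take $L=\lceil2+\Lambda+\log x\rceil$, so that $L+1\leq5\Lambda+\log x$. For this $L$, Step~1 chooses among $\binom{nL+n}{n}\leq(3(L+1))^n$ vectors, one of which is $b$. So $b$ is drawn with probability at least $3^{-n}(L+1)^{-(n+2)}$.

If $b$ is drawn, then all coordinates of $y(O_S)$ lie in $(\tau/2,\tau]$. By Lemma~\ref{l-select}(iii), each country $i$ then expects at least $N_i+4^{-n}g_i$. On every other draw it receives at least $N_i$. With~\eqref{e-x} and $\sigma\geq2^{-n}D$, this yields
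\begin{equation}\label{e-gain}
\SW-N\ \geq\ \frac{xD}{24^n\,(5\Lambda+\log x)^{n+2}}.
\end{equation}

If $x\leq2$, then $5\Lambda+\log x\leq6\Lambda$. If $\Lambda\geq n$, then $(n+2)/(5\Lambda)\leq3/5<\ln2$, and so
\[
(5\Lambda+\log x)^{n+2}\ \leq\ (5\Lambda)^{n+2}\exp\Bigl(\frac{(n+2)\log x}{5\Lambda}\Bigr)\ \leq\ (5\Lambda)^{n+2}x.
\]
In both cases~\eqref{e-gain} gives $D\leq\beta(\SW-N)$. Hence $\opt\leq cN+\beta(\SW-N)\leq\max\{c,\beta\}\SW$.

It remains to consider $x>2$ and $\Lambda<n$. Then $\sigma<cN$ by~\eqref{e-x}, and $c<n2^n\leq4^n$. Therefore
\[
\opt\ \leq\ cN+2^n\sigma\ \leq\ (1+2^n)cN\ \leq\ 12^nN\ \leq\ \beta\cdot\SW.\qedhere
\]
\end{proof}

\subsection{A Mechanism for Many Countries}\label{s-role}

Our second mechanism first selects international cycles only, and then lets countries withdraw to their national pools. The withdrawal procedure is the iterated removal used in cost sharing by Moulin and Shenker~\cite{MS}.

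Let $P$ be a $\Gamma$-cycle packing. Call $S\subseteq\N$ \emph{stable} if $u_i(P_S)>N_i$ for all $i\in S$. The empty set is stable. Since $u_i(P_S)$ is nondecreasing in $S$, a union of stable sets is stable. So there is a largest stable set $S^*$, and we define $P^\circ=P_{S^*}\cup\bigcup_{i\notin S^*}Q_i$.

\begin{lemma}\label{l-peel}
We have $u_i(P^\circ)\geq N_i$ for all $i$, and $\|P\|\leq\|P^\circ\|+(\cint-1)N\leq\cint\|P^\circ\|$.
\end{lemma}

\begin{proof}
The first claim holds by definition, and it implies $N\leq\|P^\circ\|$. Start with $S=\N$. While $S$ is not stable, remove a country $i$ with $u_i(P_S)\leq N_i$. No member of $S^*$ can be removed while $S\supseteq S^*$, so the process ends at $S^*$. By~\eqref{e-remove}, removing $i$ lowers $\|P_S\|$ by at most $cN_i$. Hence
\[
\|P\|\ \leq\ \|P_{S^*}\|+cN(\N\setminus S^*)\ =\ \|P^\circ\|+(c-1)N(\N\setminus S^*).\qedhere
\]
\end{proof}

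To choose $P$, we label the countries at random and keep only the cycles that agree with the labels. This is in the spirit of colour-coding~\cite{AYZ} and of the random bipartition in~\cite{AFKP}. Let $z=\varphi^{-2}$, and note that $\sum_{s,t\geq1}z^{s+t-1}=z/(1-z)^2=1$.

\medskip
\noindent\textbf{The mechanism $\Mrole$.}
\begin{description}
\item[Step 1.] Independently for each country $i$, draw a \emph{role} $(s_i,t_i)$ of positive integers with probability $z^{s_i+t_i-1}$. Call $i$ \emph{eligible} if $s_i\leq\iss_i$ and $t_i\leq\isn_i$.
\item[Step 2.] Say that an international cycle of length at most $\icl$ \emph{fits} if each country $i$ on it is eligible and has exactly $t_i$ segments, the largest of size exactly $s_i$.
\item[Step 3.] Choose a maximum size packing $P$ of fitting cycles. Break ties by a fixed order on the cycle packings of $G$.
\item[Step 4.] Return $P^\circ$.
\end{description}

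Every fitting cycle is a $\Gamma$-cycle. Conversely, a country with $t$ segments on a cycle, the largest of size $s$, has at least $s+t-1$ vertices on it. Hence every international $\Gamma$-cycle $C$ satisfies
\begin{equation}\label{e-fit}
\Pr[C\text{ fits}]\ \geq\ z^{|V(C)|}\ \geq\ \varphi^{-2\cint}.
\end{equation}

\begin{theorem}\label{t-role}
$\Mrole$ is IR and fully IC. On every instance it satisfies $\opt\leq(1+\cint\,\varphi^{2\cint})\,\SW$.
\end{theorem}

\begin{proof}
IR follows from Lemma~\ref{l-peel}. For full IC, fix the roles and let $\Gamma'\leq_i\Gamma$. A truthful report gives country $i$ at least $N_i\geq N'_i$. So we may assume that it receives more than $N_i$ on $I'$. Then it belongs to the largest stable set $S'$ for $I'$ and lies on a fitting cycle. It is therefore eligible in $I'$, and hence also in $I$. Thus the same cycles fit in both instances, and Step~3 chooses the same packing $P$. We have $u_i(P_{S'})>N_i$, and $N'_j=N_j$ for $j\neq i$. So $S'$ is also stable for $I$. It follows that $S'\subseteq S^*$ and $u_i(P_{S'})\leq u_i(P_{S^*})$, as required.

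The national cycles of a maximum $\Gamma$-cycle packing have total length at most $N$. Applying~\eqref{e-fit} to its international cycles gives $\mathbb E\|P\|\geq\varphi^{-2c}(\opt-N)$. By Lemma~\ref{l-peel}, $\mathbb E\|P\|\leq c\cdot\SW$ and $N\leq\SW$. The bound follows.
\end{proof}

\begin{remark}\label{r-time}
Step~3 may instead choose a maximal packing greedily, in a fixed order on the cycles. The proof of full IC is unchanged. Each vertex of the greedy packing meets at most one cycle of a maximum packing of fitting cycles, so the ratio is at most $1+\cint^2\varphi^{2\cint}$. This version runs in expected polynomial time if $\icl$ is constant and $Q$ can be found in polynomial time. These are the conditions given for $\Morder$ in~\cite{CMPZ}. \dia
\end{remark}

\subsection{Alternative IR and IC Mechanisms}\label{s-alt}

For two countries, the bound of Proposition~\ref{p-ir} can be attained for every cycle limit.

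\begin{proposition}\label{p-two}
For $n=2$ there is an IR and fully IC mechanism with $\opt\leq\cint\,\SW$ on every instance.
\end{proposition}

\begin{proof}
Among the $\Gamma$-cycle packings $P$ with $u_1(P)\geq N_1$ and $u_2(P)\geq N_2$, let $P^i$ maximise the gain $u_i(P)-N_i$, and let $\gamma_i$ be this maximum. We construct a lottery over $P^1$, $P^2$ and $Q$ in which each country $i$ has expected gain exactly $\gamma_i/2$. Any probability not assigned below goes to $Q$.

If $\gamma_2=0$, return $P^1$ with probability $1/2$. The case $\gamma_1=0$ is symmetric. Otherwise the gain vectors of $P^1$ and $P^2$ are $(\gamma_1,\mu_2\gamma_2)$ and $(\mu_1\gamma_1,\gamma_2)$ with $\mu_1,\mu_2\in[0,1]$. If $\mu_1\mu_2=1$, again return $P^1$ with probability $1/2$. If $\mu_1\mu_2<1$, return $P^i$ with probability
\[
p_i=\frac{1-\mu_i}{2(1-\mu_1\mu_2)}\leq\frac12.
\]
Then $p_1+\mu_1p_2=\mu_2p_1+p_2=1/2$, as required.

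This mechanism is IR. Moreover,
\[
U_1=N_1+\tfrac12\gamma_1=\tfrac12N_1+\tfrac12\max\{u_1(P):P\text{ is a $\Gamma$-cycle packing with }u_2(P)\geq N_2\}.
\]
Neither term on the right increases when country $1$ lowers its parameters. By symmetry, the mechanism is fully IC.

If $c=1$, then $\opt=N$. Otherwise apply Lemma~\ref{l-peel} to a maximum packing $O$. It gives $\gamma_1+\gamma_2\geq\|O^\circ\|-N\geq\opt-cN$. Hence $\opt\leq cN+2(\SW-N)\leq c\cdot\SW$.
\end{proof}

A country may also care more about some of its recipients than about others. Call a mechanism \emph{recipient-wise IC} if lowering $\iss_i$ or $\isn_i$ never raises the probability that any given vertex of $V_i$ is covered. This implies IC. For this stronger property, the best base of the exponential is exactly $\varphi^2$ when there are enough countries.

\begin{proposition}\label{p-recipient}
There is an IR and recipient-wise IC mechanism with $\opt\leq\max\{\cint+1,\varphi^{2\cint}\}\SW$ on every instance. For $n\geq k$, every recipient-wise IC mechanism for $n$ countries and $\icl=k$ has ratio $\Omega(\varphi^{2k}/k)$.
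\end{proposition}

\begin{proof}
Select $Q$, run Steps~1--3 of $\Mrole$ on the uncovered vertices, and return $Q\cup P$. This is IR. Fix the roles, and let country $i$ lower its segment parameters. If it is still eligible, the output is unchanged. If not, only its vertices in $Q_i$ are covered, and these are covered anyway. So the mechanism is recipient-wise IC.

In a maximum packing, the national cycles have total length at most $N$, and the international cycles that meet $Q$ have total length at most $cN$. Let $R$ be the total length of the other cycles. Then $\opt\leq(c+1)N+R$, and $\SW\geq N+\varphi^{-2c}R$ by~\eqref{e-fit}. This proves the upper bound.

For the lower bound, give a sequence of roles $a=((s_1,t_1),\dots,(s_m,t_m))$ the weight $\sum_i(s_i+t_i-1)$. The generating function of all such sequences by weight is
\[
\sum_{m\geq0}\Bigl(\frac{X}{(1-X)^2}\Bigr)^m=1+\frac{X}{1-3X+X^2}.
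\]
So $\Theta(\varphi^{2k})$ sequences have weight $k-1$. Call a sequence \emph{bad} if $t_i\geq2+\sum_{j\neq i}t_j$ for some $i$. Substitute $t_i=t+\sum_{j\neq i}t_j$, and sum separately over the roles before and after position $i$. The sum of $2^{-\text{weight}}$ over all bad sequences is then at most
\[
\Bigl(\sum_{s\geq1,\,t\geq2}2^{-(s+t-1)}\Bigr)\Bigl(1-\sum_{s,t\geq1}2^{-(s+2t-1)}\Bigr)^{-2}=1\cdot\Bigl(1-\frac23\Bigr)^{-2}=9.
\]
So at most $9\cdot2^{k-1}$ sequences of weight $k-1$ are bad. As $\varphi^2>2$, for large $k$ there is a set $\mathcal A$ of $\Omega(\varphi^{2k}/k)$ sequences of weight $k-1$ that are not bad and have a common length $m\leq k-1$.

For $a\in\mathcal A$, give each country $i\leq m$ one new segment of size $s_i$ and $t_i-1$ new segments of size $1$. No country has more than one segment in excess of all the others together. So the segments can be placed in a row in which neighbours belong to different countries. Close the row into a cycle $C_a$ of length $k$ through a common vertex of country $m+1$. Let all limits other than $\icl$ be infinite unless stated otherwise.

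If each country $i\leq m$ reports $(\iss_i,\isn_i)=(s_i,t_i)$, then $C_a$ is the only $\Gamma$-cycle, as all sequences in $\mathcal A$ have the same length and weight. A mechanism with ratio $\alpha$ selects $C_a$ with probability at least $1/\alpha$. Now raise these limits to $\infty$, one country at a time. Each of these countries has a vertex that lies only on $C_a$, so the probability of $C_a$ never drops. The final instance is the same for all $a\in\mathcal A$, and at most one cycle can be selected in it. Hence $|\mathcal A|\leq\alpha$.
\end{proof}

\begin{remark}
If $\icl=3$, only the roles $(1,1)$ and $(2,1)$ can occur on a cycle. Drawing them with probabilities $\varphi^{-1}$ and $\varphi^{-2}$ improves the bound in~\eqref{e-fit} to $\varphi^{-3}$. The mechanism of Proposition~\ref{p-recipient} then gives $3\leq\alpha(n,3)\leq\varphi^3<4.24$ for all $n\geq2$. Recall that the ratio of $\Morder$ is unbounded in this case. \dia
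\end{remark}

\section{The Optimal Approximation Ratio}\label{s-main}

We now combine the bounds. Parts (a) and (b) below together determine $\log\alpha(n,k)$ up to an absolute constant factor for all $n,k\geq2$.

\begin{theorem}\label{t-main}
Let $n,k\geq2$ be integers, and let $\alpha$ denote either $\alpha(n,k)$ or $\alpha^+(n,k)$.
\begin{enumerate}
\item[(a)] For every constant $B>0$, if $k\leq Bn$, then $\alpha=2^{\Theta(k)}$. The implied constants depend only on~$B$.
\item[(b)] As $k/n\to\infty$, uniformly in $n$,
\[
\log\alpha=(1+o(1))\max\{\log k,\ n\log\log(k/n)\}.
\]
\item[(c)] If $n=2$ or $k\geq(144\log(2+k/n))^{n+2}$, then $\alpha=k$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\Lambda=\log(2+k/n)$. Since $\cint\leq k$, Proposition~\ref{p-ir} and Theorems~\ref{t-priceic}--\ref{t-role} give
\begin{equation}\label{e-all}
k\ \leq\ \alpha(n,k)\ \leq\ \alpha^+(n,k)\ \leq\ \min\Bigl\{1+k\varphi^{2k},\ \max\{k,(144\Lambda)^{n+2}\}\Bigr\}.
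\end{equation}
Together with Proposition~\ref{p-two}, this proves (c) and the upper bound in~(a).

For the lower bound in (a), let $r=\min\{\lfloor(n-1)/2\rfloor,\lfloor(k-1)/6\rfloor\}$. Then $r\geq k/\max\{2B,6\}-1$. Theorem~\ref{t-lower}(i) and $\alpha\geq2$ give $\alpha\geq\max\{2,(4/3)^r\}=2^{\Omega(k)}$.

For (b), note that $k,\Lambda\to\infty$ and $\log\Lambda\sim\log\log(k/n)$. Also $\Lambda\leq\log k$ once $k\geq4$. Put $M=\max\{\log k,\,n\log\Lambda\}$. We have $(n+2)\log144=o(n\log\Lambda)$ and $2\log\Lambda=o(\log k)$. So~\eqref{e-all} gives $\log\alpha\leq(1+o(1))M$.

If $M=\log k$, the matching lower bound is also in~\eqref{e-all}. Otherwise $\Lambda\leq\log k<n\log\Lambda$, so $n>\Lambda/\log\Lambda\to\infty$. Let $q=\lfloor\Lambda/(3\log\Lambda)\rfloor$. For large $\Lambda$ we have $q\geq2$, $2q+1\leq n$ and $2^{q+1}\leq k/n$. Theorem~\ref{t-lower}(ii) gives
\[
\log\alpha\ \geq\ (n-1)\log(q/11)\ =\ (1-o(1))\,n\log\Lambda.\qedhere
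\]
\end{proof}

\begin{remark}
Let $k_0(n)\geq2$ be the least integer such that $\alpha=k$ for all $k\geq k_0(n)$. From this point on, IC costs nothing beyond IR in the worst case. We claim that $k_0(n)=n^{(1+o(1))n}$ as $n\to\infty$. Fix $\varepsilon\in(0,1)$, and let $n$ be large. If $k\geq n^{(1+\varepsilon)n}$, then $\log k\geq(n+2)(\log\log k+8)$, so Theorem~\ref{t-main}(c) applies. If $k=\lfloor n^{(1-\varepsilon)n}\rfloor$, then Theorem~\ref{t-lower}(ii) with $q=\lfloor(n-1)/2\rfloor$ gives $\alpha\geq n^{(1-o(1))n}>k$. \dia
\end{remark}

\section{Conclusion}\label{s-conc}

We have shown that the worst-case cost of IR and IC in an IKEP is bounded in terms of the international cycle limit, however large the pool. With many countries the cost is exponential in this limit. With a fixed number of countries it eventually equals the cost of IR alone. Both conclusions also hold when national cycle limits can be understated.

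Several questions remain. For $n\geq k$ we have not determined the base of the exponential in $\alpha(n,k)$. Our bounds on it are $(4/3)^{1/6}\approx1.05$ and $\varphi^2\approx2.62$, and we have shown the latter to be tight only for recipient-wise IC. We made no attempt to optimise the constant in Theorem~\ref{t-price}, and the exact value of $\alpha(3,k)$ for small $k$ would be of practical interest. Our guarantees are worst-case ones, so $\Morder$ may still do better on pools in which few cycles overlap, and we have run no simulations.

Finally, $\Mprice$ optimises exactly over cycle packings. It would be useful to know how much of its guarantee can be kept in polynomial time, and whether it can be adapted to countries that arrange further national exchanges after the mechanism has run.

\end{document}
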